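\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\St}{\mathrm{St}}
\newcommand{\Orth}{\mathrm{O}}
\newcommand{\hull}{\mathcal{H}}
\newcommand{\scal}{\mathcal{S}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cay}{cay}

\begin{document}

\title{Retraction-convex sets on Stiefel manifolds of large dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many algorithms for manifold-valued data map points to a tangent space with an inverse retraction, average them there, and map the result back. Retraction-convex sets, introduced by S\'eguin and Kressner, are the sets within which this can be repeated indefinitely. This work considers the Stiefel manifold of $n\times k$ matrices with orthonormal columns and asks for the largest spectral-norm ball that fits into such a set. For the polar and QR retractions, its radius is shown to be $k^{-1/4}$ up to logarithmic factors, uniformly in $n\ge k\ge2$. On the orthogonal group, the radius is determined up to constants for every retraction given by a fixed analytic matrix function. It has order $k^{-1/4}$ even for the exponential map, and the Cayley transform is the only retraction in this class for which it does not tend to zero. For all the others, the orthogonal group of an infinite-dimensional Hilbert space has no retraction-convex neighborhoods in the norm topology.
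\end{abstract}

\section{Introduction}

Interpolation and averaging on a manifold are often reduced to one elementary operation: two points are mapped to the tangent space at a third point, combined linearly, and retracted. To show that their Hermite interpolation scheme is well-posed, S\'eguin and Kressner~\cite{SK} introduced \emph{retraction-convex sets}, which are closed under this operation. They proved that every sufficiently small Riemannian ball is retraction-convex.

Matrix manifolds come in families, and it matters how the required smallness depends on the size of the matrices. When all $k$ columns of an orthonormal frame turn by an angle $\eps$, the frame travels a Riemannian distance of order $\eps\sqrt k$. An argument based on Riemannian balls can therefore cover only $\eps=O(k^{-1/2})$. On the other hand, the inverse polar and QR retractions exist as soon as the two frames are at distance less than $\sqrt2$ in the \emph{spectral} norm. We ask where, between $k^{-1/2}$ and $1$, retraction-convexity is lost.

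\paragraph{Related work.}
The existence theorem of~\cite{SK} is a counterpart of Whitehead's theorem on geodesically convex neighborhoods~\cite{Whitehead}. It is also related to Polyak's principle that a smooth diffeomorphism maps small Hilbert balls to convex sets~\cite{Polyak}, which can fail for balls in other norms~\cite[Example 3.4]{Reissig}. Our question allows the ball to be enlarged to a set of any shape, so the failure of convexity for the ball itself does not answer it.

Convexity in tangent spaces is used in Riemannian optimization, both for functions~\cite{HuangWei} and for constraint sets~\cite{Scieur,XuWu}. Krist\'aly et al.~\cite{Kristaly} showed on Hadamard manifolds that convex hulls formed in a tangent space differ from geodesic convex hulls unless the manifold is flat. For the Stiefel manifold, Jensen and Zimmermann~\cite{JZ} recently obtained condition numbers and explicit domains of invertibility for two retractions. These results concern one chart at a time. In unitary groups, spectral-norm balls of angular radius less than $\pi/2$ are geodesically convex in every dimension; see Miglioli~\cite{Miglioli}. We are not aware of an earlier study of how retraction-convex sets depend on the dimension.

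\paragraph{Contribution.}
For the P-factor (polar) and Q-factor (QR) retractions used in~\cite{SK}, we show that the critical radius is $k^{-1/4}$ up to logarithmic factors (Theorem~\ref{thm:stiefel}). The upper bound comes from an explicit sequence of averages in which many small deflections accumulate in one column. The lower bound represents iterated averages by a random process. The link between convexity and martingales on manifolds is classical~\cite{Emery}; here it is combined with a noncommutative martingale inequality~\cite{PX,Randri}.

On the orthogonal group we remove the logarithms and treat all retractions given by a fixed analytic matrix function (Theorem~\ref{thm:group}). The radius has order $k^{-1/\max\{4,p-1\}}$, where $p$ is the order at which the retraction first differs from the Cayley transform. For the Cayley transform it equals $\sqrt2$. The exponential map has $p=3$. Thus, contrary to a remark in~\cite[Section 3.1]{SK}, retraction-convexity for the exponential map differs from geodesic convexity: for large $k$, the geodesically convex spectral-norm ball of radius $1$ lies in no retraction-convex set.

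\paragraph{Outline.}
Section~\ref{s:stiefel} states the result for the Stiefel manifold and constructs the obstruction. Section~\ref{s:existence} proves the lower bound, and Section~\ref{s:group} treats the orthogonal group. Two computations are deferred to the appendices.

\paragraph{Mathematical setting.}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, $|\cdot|$ for the Euclidean norm, and $\sym A=(A+A^\top)/2$. The Stiefel manifold is $\St(n,k)=\{X\in\mathbb R^{n\times k}:X^\top X=I\}$, and its tangent space at $X$ is $\{V:\sym(X^\top V)=0\}$. We set $\Orth(k)=\St(k,k)$ and
\[
X_0=[e_1,\dots,e_k],\qquad B(\eps)=\{Y\in\St(n,k):\|Y-X_0\|<\eps\}.
\]
The letters $c,C$ denote positive constants that may change from line to line. Like the constants in $O(\cdot)$, they never depend on $n$ or $k$.

Each retraction $R_X$ below is injective on a specified convex domain. If $Y^-$ and $Y^+$ lie in its range, the \emph{segment} with \emph{anchor} $X$ and endpoints $Y^\pm$ is
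\[
Y(t)=R_X\big((1-t)R_X^{-1}(Y^-)+tR_X^{-1}(Y^+)\big),\qquad 0\le t\le1,
\]
and $Y(1/2)$ is its \emph{midpoint}. A set is \emph{retraction-convex} if every segment with anchor and endpoints in the set is defined and stays in the set.\footnote{In~\cite{SK}, $R_X$ is restricted to a Riemannian ball, possibly of infinite radius. Our domains are whole tangent spaces for the P-factor, Q-factor and Cayley retractions, and spectral-norm balls in general. Our upper bounds remain valid if the domains are made smaller.} A set that lies in some retraction-convex set lies in a smallest one, its \emph{hull}. The hull inherits every symmetry shared by the set and the retraction.

\begin{problem}
Determine, as a function of the dimensions, the size of
\[
\rho:=\sup\{\eps>0: B(\eps)\text{ is contained in a retraction-convex set}\}.
\]
\end{problem}
All our retractions commute with left multiplication by $\Orth(n)$, so $\rho$ does not depend on the choice of the center $X_0$.

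\section{The P-factor and Q-factor retractions}\label{s:stiefel}

The two retractions can be treated together. Let $\scal$ be the space of symmetric $k\times k$ matrices for the P-factor retraction, and the space of upper triangular ones for the Q-factor retraction. For a tangent vector $V$ at $X$, there is a unique factorization
\[
X+V=YT,\qquad Y\in\St(n,k),\quad T\in\scal\text{ with positive eigenvalues},
\]
and $R_X(V):=Y$. The tangency of $V$ means that
\begin{equation}\label{eq:inverse}
\sym(X^\top Y\,T)=I.
\end{equation}
This is the equation used in~\cite{KFT} to invert the retractions. When $Y$ is in the range of $R_X$, it has only one solution in $\scal$. Indeed, in the P-factor case it is a Lyapunov equation with a positive definite solution, so the eigenvalues of $X^\top Y$ have positive real parts. In the Q-factor case it forces the leading principal submatrices of $X^\top Y$ to be invertible, and then determines $T$ column by column. Hence $R_X$ is injective on the whole tangent space, and $R_X^{-1}(Y)=YT-X$.

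By~\eqref{eq:inverse}, the inverse does not exist when $X^\top Y$ is singular. It does exist when $\|X-Y\|<\sqrt2$. In that case $\sym(X^\top Y)$ is positive definite. Equation~\eqref{eq:inverse} then remains uniquely solvable as $X^\top Y$ is deformed linearly into $I$, and its solution remains invertible, so the eigenvalues of $T$ are positive.

\begin{theorem}\label{thm:stiefel}
There are absolute constants $c,C>0$ such that, for all $n\ge k\ge2$,
\begin{align*}
c\,k^{-1/4}(\log k)^{-1/2}&\le\rho\le C\,k^{-1/4}&&\text{for the P-factor retraction},\\
c\,k^{-1/4}(\log k)^{-7/2}&\le\rho\le C\,k^{-1/4}&&\text{for the Q-factor retraction}.
\end{align*}
If $n\ge2k$, the upper bounds hold with $C=2$.
\end{theorem}

The proof is assembled at the end of Section~\ref{s:existence}. We begin with the obstruction. Averaging two frames that differ only in column $j$ can deflect column $k$. The deflections produced by different $j$ are orthogonal, and the resulting frame can serve as the anchor for a new round.

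\begin{proposition}\label{prop:upper}
Let $n\ge2k$. If the subset $\{GX_0:G\in\Orth(n),\ \|G-I\|<\eps\}$ of $B(\eps)$ lies in a retraction-convex set for the P-factor or Q-factor retraction, then $\eps\le2k^{-1/4}$.
\end{proposition}

\begin{proof}
The hull $\hull$ of this subset is invariant under the orthogonal maps that fix $e_1,\dots,e_k$. Put $f_j=e_{k+j}$ and take any $\eta\in(0,\pi/2)$ with $2\sin(\eta/2)<\eps$. Let $s\in\{-1,0,1\}^{k-1}$, and let $\xi$ be orthogonal to $e_1,\dots,e_k$ and to every $f_j$ with $s_j\ne0$. Define $Y(s,\xi)\in\St(n,k)$ by its columns
\[
y_j=\cos(s_j\eta)e_j+\sin(s_j\eta)f_j\quad(j<k),\qquad y_k=\frac{e_k+\xi}{\sqrt{1+|\xi|^2}}.
\]
Then $\hull$ contains every $Y(s,0)$, and it contains $Y(0,\xi)$ for $|\xi|\le\tan\eta$.

Since $R_{X_0}^{-1}(Y(0,\xi))$ is linear in $\xi$, the set $\{\xi:Y(0,\xi)\in\hull\}$ is convex. By invariance it is a ball, say of radius $\mu_*$. The matrix $Y(0,\xi)^\top Y(0,-\xi)$ is singular for $|\xi|=1$, so $\tan\eta\le\mu_*\le1$. As $\eta$ was arbitrary, this also gives $\eps<\sqrt2$.

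Fix $0<\mu<\mu_*$. Consider the anchor $X=Y(0,\mu f_j)\in\hull$ and two endpoints $Y^\pm=Y(s^\pm,\xi)$, where $s_j^\pm=\pm1$ and $s^+_i=s^-_i=s_i$ for $i\ne j$. The matrices $X^\top Y^\pm$ are diagonal except for the block with indices $j,k$, which is
\[
\begin{pmatrix}\cos\eta&0\\ \pm a\sin\eta&b\end{pmatrix},\qquad
a=\frac{\mu}{\sqrt{1+\mu^2}},\quad b=\frac1{\sqrt{(1+\mu^2)(1+|\xi|^2)}}.
\]
The solution $T^\pm$ of~\eqref{eq:inverse} has the same block structure. Its entries are $t_{ii}=1/\cos(s_i\eta)$ for $i\ne j,k$, and
\[
t_{jj}=\frac1{\cos\eta},\qquad t_{jk}=\mp\frac{\kappa a}{\sin\eta},\qquad t_{kk}=\frac{1+\kappa a^2}{b}.
\]
Here $t_{kj}=0$ and $\kappa=\tan^2\eta$ in the Q-factor case, while $t_{kj}=t_{jk}$ and $\kappa=\sin^2\eta/(\cos\eta\,(\cos\eta+b))$ in the P-factor case. In both cases $\kappa\ge(1-\cos\eta)/\cos\eta$.

The matrix $(Y^+T^++Y^-T^-)/2$ has $j$th column $e_j$ and last column $t_{kk}y_k-\kappa af_j$. Its columns are orthogonal, so both retractions simply normalize them. The midpoint is therefore $Y(s,\xi-\nu f_j)$, with $s_j=0$ and
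\[
\nu=\frac{\kappa\mu}{1+(1+\kappa)\mu^2}\ge\frac{\kappa}{2+\kappa}\,\mu\ge\mu\tan^2(\eta/2).
\]
Note that $\nu$ does not depend on the other signs $s_i$.

We start from all frames $Y(s,0)$ with $s\in\{\pm1\}^{k-1}$ and take these midpoints for $j=1,\dots,k-1$ in turn. After step $j$, the frames obtained share the same vector $\xi\in\mathrm{span}\{f_1,\dots,f_j\}$, so the next step applies. We end with a frame $Y(0,\xi)\in\hull$ such that
\[
\mu_*\ge|\xi|\ge\sqrt{k-1}\,\mu\tan^2(\eta/2).
\]
Letting $\mu\to\mu_*$ gives $\sqrt{k-1}\tan^2(\eta/2)\le1$. Hence $\sin^2(\eta/2)\le1/(1+\sqrt{k-1})\le k^{-1/2}$. It remains to let $2\sin(\eta/2)\to\eps$.
\end{proof}

\section{Existence of large retraction-convex sets}\label{s:existence}

Let $n\ge k\ge2$ and $\ell=\lceil\log_2k\rceil$. We put $\tau=1$ for the P-factor retraction and $\tau=2\ell+3$ for the Q-factor retraction.

\begin{proposition}\label{prop:lower}
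There is an absolute constant $c>0$ such that, for $0<\eps\le c\,k^{-1/4}\ell^{-1/2}\tau^{-3}$, the ball $B(\eps)$ lies in a retraction-convex set whose points satisfy $\|Y-X_0\|\le5\tau\eps$.
\end{proposition}

\subsection{Short segments}

We use the dyadic decomposition of a triangle, as in~\cite{KP}. Repeated bisection of $\{1,\dots,k\}$ splits the index set $\{(i,j):i>j\}$ into $\ell$ \emph{layers}. Each layer consists of rectangles with disjoint row sets and disjoint column sets, and each rectangle lies in a \emph{corner} $\{i>m\ge j\}$. Restricting a matrix to a layer does not increase its spectral or nuclear norm. Consequently, every $\Theta\in\scal$ satisfies
\begin{equation}\label{eq:trunc}
\|\Theta\|\le\tau\|\sym\Theta\|,\qquad\|\Theta\|_*\le\tau\|\sym\Theta\|_*,\qquad\|\Theta\|_F\le\sqrt2\|\sym\Theta\|_F.
\end{equation}

We call a segment \emph{$\delta$-short} if its anchor and endpoints are within distance $\delta$ of $X_0$ in the spectral norm. Along a segment we write $X+V(t)=Y(t)T(t)$, denote derivatives with respect to $t$ by dots, and set
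\[
\Theta=T-I,\qquad\Omega=\dot TT^{-1},\qquad N=\ddot TT^{-1},\qquad v=\|\dot Y\|_F.
\]

\begin{lemma}\label{lem:short}
Let $d=11\tau\delta$ and assume that $\tau d$ is below a sufficiently small absolute constant. Then all $\delta$-short segments are defined, and along them:
\begin{enumerate}[label=(\roman*)]
\item $\|Y-X_0\|$, $\|V\|$ and $\|\Theta\|$ are at most $d$;
\item $\|\Omega\|_F\le Cdv$, and
\begin{equation}\label{eq:acc}
\ddot Y=-2\dot Y\Omega-YN,\qquad\sym N=\dot Y^\top\dot Y+\dot Y^\top Y\Omega+\Omega^\top Y^\top\dot Y;
\end{equation}
\item in the P-factor case, $\|\Theta\|\le d^2$ and, in the nuclear norm,
\[
N=\sym N+\tfrac12(\Theta\dot Y^\top\dot Y-\dot Y^\top\dot Y\Theta)+O(d^3v^2);
\]
\item $\frac{\dd^2}{\dd t^2}\|Y-X_0\|_F^2\ge v^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The segment is defined because $\|X-Y^\pm\|\le2\delta<\sqrt2$.

(i) At an endpoint, $E=X^\top Y-I$ has norm at most $2\delta$, and~\eqref{eq:inverse} reads $\sym\Theta=-\sym(E+E\Theta)$. By~\eqref{eq:trunc}, $\|\Theta\|\le3\tau\delta$. Thus $\|V\|\le5\tau\delta$ at both endpoints, and hence for all $t$.

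Now fix $t$ with $V\ne0$ and consider the factor $I+\Theta_s$ of $X+sV$, $0\le s\le1$. From $(I+\Theta_s)^\top(I+\Theta_s)=I+s^2V^\top V$ we obtain $\|\Theta_s\|\le\frac\tau2(\|V\|^2+\|\Theta_s\|^2)$. Since $\tau\|V\|<1$, this excludes $\|\Theta_s\|=\|V\|$. By continuity in $s$, $\|\Theta\|\le\|V\|$. Finally, $Y-X=V-Y\Theta$ gives $\|Y-X_0\|\le11\tau\delta$.

(ii) Differentiate~\eqref{eq:inverse} and use that $Y^\top\dot Y$ is skew-symmetric:
\[
\sym\dot T=-\sym\big((X^\top Y-I)\dot T+(X-Y)^\top\dot YT+Y^\top\dot Y\Theta\big).
\]
By~\eqref{eq:trunc} and (i), $\|\dot T\|_F\le Cd(\|\dot T\|_F+v)$, which bounds $\Omega$. The formula for $\ddot Y$ says that $YT$ is affine in $t$. Inserting it into $\sym(Y^\top\ddot Y)=-\dot Y^\top\dot Y$ gives $\sym N$.

(iii) Here $T=(I+V^\top V)^{1/2}$, so $\|\Theta\|\le d^2$. Write $N=N_s+N_a$ with $N_s=\sym N$. The symmetry of $NT=\ddot T$ gives
\[
2N_a=\Theta N_s-N_s\Theta-\Theta N_a-N_a\Theta.
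\]
By (ii), $\|N_s-\dot Y^\top\dot Y\|_*\le Cdv^2$. We first deduce $\|N_a\|_*\le Cd^2v^2$, and then the claimed expansion.

(iv) We have $\|N\|_*\le C\tau v^2$, by (iii) in the P-factor case and by $N\in\scal$ and~\eqref{eq:trunc} in the Q-factor case. So $\|\ddot Y\|_*\le C\tau v^2$, and the second derivative is at least $2v^2-C\tau dv^2\ge v^2$.
\end{proof}

Part (iv) alone leads to the radius $k^{-1/2}$. To improve on it, we estimate the sum of the accelerations of many segments more accurately than by the triangle inequality.

\begin{lemma}\label{lem:lift}
There is a polynomial map $F$ from $\St(n,k)$ to a space of symmetric matrices with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $\|Y-X_0\|\le1$, then $\tau^{-1}\|Y-X_0\|\le\|F(Y)\|\le3\|Y-X_0\|$.
\item Let $\delta,d$ be as in Lemma~\ref{lem:short}. For each $s\in[0,\sigma]$ choose, measurably, a point on one of finitely many $\delta$-short segments. Let $\dot F,\ddot F$ be the derivatives of $F$ along that segment at that point. Then $\|\dot F\|_F^2\le4kv^2$ and
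\[
\Big\|\int_0^\sigma\ddot F\,\dd s\Big\|\le C\tau\,(a^2+dab+d^3b^2),
\quad\text{where}\quad a^2=\Big\|\int_0^\sigma\dot F^2\,\dd s\Big\|,\quad b^2=\int_0^\sigma v^2\,\dd s.
\]
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app:lift}. Up to logarithms, we will have $a,d\approx\eps$ and $b\approx\sqrt k\,\eps$. The bound is then $\eps^2+\sqrt k\,\eps^3+k\eps^5$, which is smaller than $\eps$ when $\eps\ll k^{-1/4}$.

\subsection{Iterated averages as a random process}

We need the noncommutative Burkholder--Gundy inequality of Pisier and Xu~\cite{PX}, with the constant obtained by Randrianantoanina~\cite{Randri}; see~\cite[Theorems 1 and 6]{JX}. For every integer $\ell\ge1$ and every bounded martingale $M_0=0,M_1,\dots,M_J$ of symmetric matrices of any size,
\begin{equation}\label{eq:BG}
\Ebb\tr\Big(\sum_j(M_j-M_{j-1})^2\Big)^{\ell}\le(C\ell)^{2\ell}\,\Ebb\tr M_J^{2\ell},
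\end{equation}
with an absolute constant $C$. By refining partitions and using Fatou's lemma, the same holds for a bounded continuous martingale, with the sum replaced by its quadratic variation.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Put $\delta=5\tau\eps$, so that $d=55\tau^2\eps$ and $\tau d\le55c$. Let $\hull_0=B(\eps)$, and let $\hull_{j+1}\supset\hull_j$ be the union of all segments with anchor and endpoints in $\hull_j$. We show by induction that $\|Y-X_0\|\le\delta$ on $\hull_j$. All these segments are then defined, and $\bigcup_j\hull_j$ is the required set.

Assume the claim for $\hull_j$ and let $Y\in\hull_{j+1}$. Choose a segment through $Y$ with anchor and endpoints in $\hull_j$. Starting from $Y$, let its parameter $t$ follow a standard Brownian motion $W$ until it reaches $0$ or $1$. Continue in the same way from the endpoint reached, which lies in $\hull_j$, and so on. This defines a continuous process $Z_s$ with $Z_0=Y$. It uses finitely many segments, all $\delta$-short, and ends in $B(\eps)$ at a time $\sigma_1$ of finite expectation. For a smooth function $f$, It\^o's formula gives
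\begin{equation}\label{eq:ito}
f(Z_s)=f(Y)+\int_0^s\dot f\,\dd W+\frac12\int_0^s\ddot f\,\dd s',\qquad s\le\sigma_1.
\end{equation}
Let $a(s),b(s)$ be the quantities of Lemma~\ref{lem:lift} for the interval $[0,s]$. Taking $f=\|\cdot-X_0\|_F^2$ and using Lemma~\ref{lem:short}~(iv), we obtain
\begin{equation}\label{eq:b}
\Ebb\,b(\sigma_1)^2\le2k\eps^2.
\end{equation}

Let $A$ be a large absolute constant, and set $\alpha=A\ell d$ and $\beta=A\tau\sqrt k\,\eps$. Let $\sigma$ be the first time at which $s=\sigma_1$, $a(s)=\alpha$ or $b(s)=\beta$. For $s\le\sigma$, Lemma~\ref{lem:lift} gives
\begin{equation}\label{eq:drift}
\Big\|\frac12\int_0^s\ddot F\,\dd s'\Big\|\le CA^2\eps\,\big(\ell^2\tau^5\eps+\ell\tau^6\sqrt k\,\eps^2+\tau^9k\eps^4\big)\le\eps,
\end{equation}
provided that $c$ is small enough in terms of $A$. Here we used that $\ell^{3/2}\tau^2k^{-1/4}$ is bounded.

By~\eqref{eq:ito} and~\eqref{eq:drift}, the martingale $M_s=\int_0^{\min(s,\sigma)}\dot F\,\dd W$ satisfies $\|M_s\|\le6d+\eps\le7d$. It\^o's isometry and~\eqref{eq:b} give $\Ebb\|M_\sigma\|_F^2\le8k^2\eps^2$. Therefore
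\[
\Ebb\tr M_\sigma^{2\ell}\le(7d)^{2\ell-2}\cdot8k^2\eps^2\le k^2(7d)^{2\ell}\le(14d)^{2\ell}.
\]
From~\eqref{eq:BG} we conclude that $\Ebb\,a(\sigma)^{2\ell}\le(C_1\ell d)^{2\ell}$, with $C_1$ independent of $A$. By Markov's inequality and~\eqref{eq:b},
\[
\mathbb P(\sigma<\sigma_1)\le\Big(\frac{C_1}A\Big)^{2\ell}+\frac2{A^2\tau^2}\le\frac1{165\tau^2}=\frac{\eps}{3d}.
\]
The second inequality holds for a large absolute $A$, because $\tau\le5^\ell$. We fix such an $A$, and then $c$.

Finally, take expectations in~\eqref{eq:ito} with $f=F$ and $s=\sigma$. We have $\|F(Z_\sigma)\|\le3\eps$ if $\sigma=\sigma_1$, and $\|F(Z_\sigma)\|\le3d$ always. Hence
\[
\|F(Y)\|\le3\eps+3d\,\mathbb P(\sigma<\sigma_1)+\eps\le5\eps.
\]
Since $\|Y-X_0\|\le d\le1$, Lemma~\ref{lem:lift}~(i) yields $\|Y-X_0\|\le5\tau\eps=\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stiefel}]
Proposition~\ref{prop:lower} gives the lower bounds, and Proposition~\ref{prop:upper} gives the upper bounds for $n\ge2k$. Let $k\le n<2k$.

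Keeping the first $k'=\lfloor k/2\rfloor$ columns commutes with the Q-factor retraction. It therefore maps a retraction-convex set containing $B(\eps)$ onto a retraction-convex subset of $\St(n,k')$ to which Proposition~\ref{prop:upper} applies. Thus $\rho\le2(k')^{-1/4}$.

For the P-factor retraction, the frames whose last $n-k$ rows vanish form a copy of $\Orth(k)$. Segments with anchor and endpoints in this copy stay in it. Intersecting with it reduces the upper bound to the case $n=k$, which is proved independently in Theorem~\ref{thm:group} below.
\end{proof}

\section{The orthogonal group}\label{s:group}

Let $\psi$ be an odd real-analytic function on $(-\theta_*,\theta_*)$, where $0<\theta_*\le\pi$, with $\psi'>0$ and $\psi'(0)=1$. It defines a retraction on every $\Orth(k)$ through
\begin{equation}\label{eq:psi}
R_X^{-1}(Xe^{i\Lambda})=iX\psi(\Lambda),\qquad i\Lambda\text{ real and skew-symmetric},\quad\|\Lambda\|<\theta_*.
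\end{equation}
The exponential map has $\psi(\theta)=\theta$ and the Cayley retraction has $\psi(\theta)=2\tan(\theta/2)$, both with $\theta_*=\pi$. The P-factor retraction has $\psi=\tan$ and the orthographic retraction has $\psi=\sin$, both with $\theta_*=\pi/2$. In this section, constants may depend on $\psi$.

\begin{theorem}\label{thm:group}
Consider the retraction~\eqref{eq:psi} on $\Orth(k)$, $k\ge2$.
\begin{enumerate}[label=(\roman*)]
\item For the Cayley retraction, $B(\eps)$ is retraction-convex for every $\eps\le\sqrt2$, and $\rho=\sqrt2$.
\item If $\psi(\theta)-2\tan(\theta/2)$ has a zero of finite order $p$ at $0$, then
\[
c\,k^{-1/q}\le\rho\le C\,k^{-1/q},\qquad q=\max\{4,p-1\}.
\]
In particular, $\rho$ has order $k^{-1/4}$ for the exponential map and for the P-factor and orthographic retractions.
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $\psi$ be as in part (ii). On the orthogonal group of an infinite-dimensional real Hilbert space, every retraction-convex set for~\eqref{eq:psi} has empty interior in the norm topology.
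\end{corollary}
\begin{proof}
Otherwise a left translate of the set contains a ball of some radius $\eps>0$ around $I$. Intersecting with $\Orth(k)\oplus I$ gives $\rho\ge\eps$ for all $k$.
\end{proof}

We will use that no retraction-convex set contains the two rotations by $\pm\theta_*/2$ in a common plane, since~\eqref{eq:psi} is undefined for this pair. Part (i) is an instance of the classical fact that linear fractional maps take matrix balls to matrix balls.

\begin{proof}[Proof of Theorem~\ref{thm:group} (i)]
With $\nu=1-\eps^2/2\ge0$, we have $Y\in B(\eps)$ if and only if $u^\top Yu>\nu|u|^2$ for all $u\ne0$. For $X,Y\in B(\eps)$ the sum $X+Y$ is thus invertible, and $Y=X(I+A)(I-A)^{-1}$ with $A=\frac12X^\top R_X^{-1}(Y)$. Substituting $u=(I-A)w$ turns the condition on $Y$ into
\[
\langle(I-A)w,X(I+A)w\rangle-\nu|(I-A)w|^2>0\qquad\text{for all }w\ne0.
\]
The left-hand side is concave in $A$, as its quadratic part is $-\langle Aw,XAw\rangle-\nu|Aw|^2\le0$. Hence $R_X^{-1}(B(\eps))$ is convex. For $\eps>\sqrt2$, the ball contains the rotations by $\pm\pi/2$.
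\end{proof}

For part (ii) we use Cayley coordinates. For Hermitian $G$, let
\[
\cay(G)=(I+iG)(I-iG)^{-1}=e^{2i\arctan G}.
\]
The order $p\ge3$ is odd, and
\[
h(x):=\tfrac12\psi(2\arctan x)=x+\gamma x^p+O(x^{p+2}),\qquad\gamma\ne0.
\]
Segments with anchor $X$ take the form $Y(t)=X\cay(G(t))$, where $h(G(t))$ is affine in $t$.

\subsection{A function that is convex along segments}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:group} (ii)]
Let $\delta=c\,k^{-1/q}$ with $c$ small. We show that
\[
\Phi(Y)=\|Y-I\|^2+\tfrac1k\|Y-I\|_F^2
\]
is convex along every segment with anchor and endpoints in $B(\delta)$. The set $\{\Phi<\delta^2\}$ lies between $B(\delta/\sqrt2)$ and $B(\delta)$, and it is then retraction-convex.

Since $h$ is odd and increasing, $\|G(t)\|$ is largest at an endpoint. Hence $\|G\|\le C\delta$ and $\|Y-I\|\le3\delta$ along the segment. With $L=(I-iG)^{-1}$ and the Hermitian matrix $\Xi=2L^*\dot GL$, differentiation gives
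\[
\dot Y=iY\Xi,\qquad\ddot Y=Y(i\dot\Xi-\Xi^2),\qquad\dot\Xi=2L^*\ddot GL-\Xi G\Xi.
\]
Let $v=\|\Xi\|_F$, and let $h_3$ be the cubic coefficient of $h$, which vanishes unless $p=3$. We differentiate the power series of $h(G)$ twice and solve for $\ddot G$. As the Fr\'echet derivative of $h$ at $G$ is $\mathrm{id}+O(\delta^2)$, we get
\[
\ddot G=-2h_3\big(G\dot G^2+\dot GG\dot G+\dot G^2G\big)+O(\delta^{q-1}v^2)
\]
in the nuclear norm. Thus $\|\ddot Y\|_*\le Cv^2$, which implies $\frac{\dd^2}{\dd t^2}\|Y-I\|_F^2\ge v^2$. For a complex unit vector $z$ we have $|\dot GLz|\le|\Xi z|$, and hence
\[
|z^*\dot\Xi z|\le C\delta|\Xi z|^2+C|h_3|\,\delta v|\Xi z|+C\delta^{q-1}v^2.
\]

Fix $t_0$. Choose a unit eigenvector $z$ of $Y(t_0)$, with eigenvalue $e^{i\theta}$, such that $|(Y(t_0)-I)z|=\|Y(t_0)-I\|$. At $t_0$,
\begin{align*}
\frac12\frac{\dd^2}{\dd t^2}|(Y-I)z|^2&=-\operatorname{Re}z^*\ddot Yz=\cos\theta\,|\Xi z|^2+\sin\theta\,z^*\dot\Xi z\\
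&\ge\tfrac12|\Xi z|^2-C|h_3|\,\delta^2v|\Xi z|-C\delta^qv^2\ge-C\delta^qv^2.
\end{align*}
The last step uses that $q=4$ when $h_3\ne0$. For small $c$, the smooth function $|(Y-I)z|^2+\frac1k\|Y-I\|_F^2$ therefore has a nonnegative second derivative at $t_0$. It touches $\Phi(Y(t))$ from below at $t_0$. A continuous function with such a lower support at every interior point is convex.
\end{proof}

\subsection{Growth of rotation angles}

Formula~\eqref{eq:psi} also defines a retraction on the unitary group $\mathrm U(2)$, with $\Lambda$ Hermitian. It is compatible with the standard embedding $\mathrm U(2)\subset\Orth(4)$ and with direct sums. The \emph{angles} of a unitary matrix are the arguments of its eigenvalues. The next lemma, proved in Appendix~\ref{app:two}, shows that a small angle can be traded for an increase of a large one.

\begin{lemma}\label{lem:two}
Let $\psi$ be as in Theorem~\ref{thm:group} (ii). There are $c_0,c_1\in(0,1)$ such that, for $0<\theta\le\pi/2$ and $0<\eta\le c_0\theta$, some segment in $\mathrm U(2)$ has the following properties:
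\begin{enumerate}[label=(\roman*)]
\item both angles of the anchor lie in $[-\theta,\theta]$;
\item each endpoint has one angle equal to $\theta$ and the other in $[-\eta,\eta]$;
\item the midpoint has an angle in $[\theta+c_1\eta^2\theta^{q-1},\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:group} (ii)]
Suppose that $B(\eps)$ has a hull $\hull$. Then $\eps<\theta_*/2$, and $\hull$ is invariant under orthogonal conjugation. Let $m=\lfloor k/2\rfloor$; we may assume $m\ge4$. Let $S$ be the set of $s\in(-\pi,\pi)^m$ for which the block diagonal rotation with angles $s_1,\dots,s_m$ belongs to $\hull$.

The set $S$ is invariant under permutations and sign changes. Its coordinatewise image under $\psi$ is convex, because $R_I^{-1}(\hull)$ is convex. Consequently, decreasing the absolute values of coordinates preserves membership in $S$. In particular, all coordinates of points of $S$ are less than $\theta_*/2\le\pi/2$.

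For $\theta,\eta$ as in Lemma~\ref{lem:two}, we claim that
\begin{equation}\label{eq:trade}
\begin{gathered}
(\theta,\theta,0,\dots,0)\in S\quad\text{and}\quad(\theta,\eta,s_3,\dots,s_m)\in S\\
\Longrightarrow\quad(\theta+c_1\eta^2\theta^{q-1},0,s_3,\dots,s_m)\in S.
\end{gathered}
\end{equation}
Indeed, let $X,Y^\pm$ be the anchor and endpoints from the lemma, and let $D\in\Orth(k-4)$ be the rotation with angles $s_3,\dots,s_m$. Then $X\oplus I$ and $Y^\pm\oplus D$ belong to $\hull$. So does the midpoint $Y(1/2)\oplus D$, and~\eqref{eq:trade} follows by decreasing two coordinates.

Put $\eta=c_0\eps$, $\theta_0=\eps$ and $\theta_{j+1}=\theta_j+c_1\eta^2\theta_j^{q-1}$. We start from $(\theta_0,\theta_0,\eta,\dots,\eta)\in S$. Two applications of~\eqref{eq:trade} replace both entries $\theta_j$ by $\theta_{j+1}$ and use up two entries $\eta$. This can be done $J=\lfloor m/2\rfloor-1$ times, so $\theta_J<\pi/2$. Decreasing $c_1$ beforehand if necessary, we have $\theta_{j+1}\le2\theta_j$ for $j<J$. The mean value theorem then gives $\theta_j^{2-q}-\theta_{j+1}^{2-q}\ge c\eps^2$. Summing yields $cJ\eps^2\le\eps^{2-q}$, that is, $\eps\le Ck^{-1/q}$.
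\end{proof}

\section{Conclusion}

For the P-factor and Q-factor retractions, data within spectral distance $k^{-1/4}$ of a common frame, up to constants and logarithms, can be averaged in tangent spaces indefinitely. Any earlier result may serve as an anchor. From a ball of radius larger than $Ck^{-1/4}$, finitely many averages can produce two frames between which the inverse retraction does not exist. This obstruction concerns computations of unbounded depth with freely chosen anchors. It does not say that a scheme of fixed depth, such as the Hermite scheme of~\cite{SK}, fails at that radius.

On the orthogonal group, the Cayley retraction is the only one of the form~\eqref{eq:psi} that avoids the dependence on $k$. We have not determined whether the logarithms in Theorem~\ref{thm:stiefel} are needed, except for the P-factor retraction with $n=k$, where they are not. The same question can be asked for the manifold of fixed-rank matrices, which is not treated here.

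\appendix

\section{Proof of Lemma~\ref{lem:lift}}\label{app:lift}

For a bounded measurable matrix function $G$ on $[0,\sigma]$, define the seminorms
\[
[G]_r=\Big\|\int GG^\top\Big\|^{1/2},\qquad[G]_c=[G^\top]_r.
\]
Both are at most $(\int\|G\|^2)^{1/2}$. In particular, both are at most $Cdb$ when $G=O(dv)$. Moreover,
\begin{equation}\label{eq:rules}
\Big\|\int GG'\Big\|\le[G]_r\,[G']_c,\qquad[AGD]_r\le\|A\|\,[G]_r\,\sup_s\|D(s)\|,
\end{equation}
where $A$ is constant and $D$ may depend on $s$. The first inequality is Cauchy--Schwarz. The second follows from $GDD^\top G^\top\preceq\|D\|^2GG^\top$.

\subsection{The P-factor retraction}
Let $P=YY^\top$ and
\[
F(Y)=\begin{pmatrix}P-X_0X_0^\top&Y-X_0\\(Y-X_0)^\top&0\end{pmatrix}.
\]
Property (i) and the bound $\|\dot F\|_F^2\le6v^2\le4kv^2$ are immediate. Since $\dot Y$ and $\dot P$ are blocks of $\dot F$, their seminorms are at most $a$. It follows that
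\[
[\dot YY^\top]_c=[Y\dot Y^\top]_r=[\dot P-\dot YY^\top]_r\le2a.
\]
Lemma~\ref{lem:short} (ii) and (iii) give
\[
\ddot Y=-(Y\dot Y^\top)\dot Y-2\dot Y\Omega-(Y\dot Y^\top)\Gamma-\Gamma'\dot Y+O(d^3v^2),
\]
where $\Gamma=Y\Omega-\frac12\dot Y\Theta$ and $\Gamma'=Y\Omega^\top Y^\top+\frac12Y\Theta\dot Y^\top$. The matrices $\Omega,\Gamma,\Gamma'$ are $O(dv)$. Applying~\eqref{eq:rules} to each product bounds both $\|\int\ddot Y\|$ and $\|\int\ddot YY^\top\|$ by $C(a^2+dab+d^3b^2)$. Since $\ddot P=2\dot Y\dot Y^\top+2\sym(\ddot YY^\top)$, this proves (ii).

\subsection{The Q-factor retraction}
Let $Y_m$ consist of the first $m$ columns of $Y$. Let $P_m=Y_mY_m^\top$, with value $P_m^0$ at $X_0$, and set
\[
F(Y)=\bigoplus_{m=1}^k(P_m-P_m^0).
\]
Then $\|F(Y)\|\le2\|Y-X_0\|$ and $\|\dot F\|_F^2\le4kv^2$.

To finish (i), let $f=\|F(Y)\|\le1$. The corner $\{i>m\ge j\}$ of $Y$ is $(I-P_m^0)Y_m=(P_m-P_m^0)Y_m$, so its norm is at most $f$. The same holds for the corner $\{i\le m<j\}$, because $P_m$ annihilates the last $k-m$ columns. Hence the last $n-k$ rows of $Y$ have norm at most $f$. By the dyadic decomposition, each strictly triangular part of the top $k\times k$ block has norm at most $\ell f$. If $\|Y-X_0\|\le1$, the diagonal entries are nonnegative and satisfy $1-y_{jj}\le1-y_{jj}^2\le2f^2\le2f$. Altogether, $\|Y-X_0\|\le(2\ell+3)f$.

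For (ii), let $\omega=Y^\top\dot Y$, and let $\omega_m,\Omega_m,N_m$ be the leading $m\times m$ blocks of $\omega,\Omega,N$. As $\Omega$ and $N$ are upper triangular, \eqref{eq:acc} gives $\ddot Y_m=-2\dot Y_m\Omega_m-Y_mN_m$. Using $(I-P_m)\dot Y_m=\dot P_mY_m$ and $\dot Y_m^\top Y_m=-\omega_m$, we find
\[
(I-P_m)\ddot P_mP_m=-2\dot P_m\Gamma_m,\qquad\Gamma_m=Y_m(\omega_m+\Omega_m)Y_m^\top.
\]
The blocks $P_m\ddot P_mP_m$ and $(I-P_m)\ddot P_m(I-P_m)$ follow from differentiating $P_m^2=P_m$ twice. The result is
\begin{equation}\label{eq:P}
\ddot P_m=2\dot P_m(2P_m-I)\dot P_m-2\dot P_m\Gamma_m-2\Gamma_m^\top\dot P_m.
\end{equation}
We have $[\dot P_m]_r=[\dot P_m]_c\le a$. Replacing $Y_m$ by its value at $X_0$ changes $\Gamma_m$ by $O(dv)$, so $[\Gamma_m]_c\le[\omega]_c+Cdb$.

It remains to bound $[\omega]_c$. For $i>m\ge j$, the columns of $Y$ satisfy $\omega_{ij}=y_i^\top\dot y_j=y_i^\top\dot P_my_j$. Each rectangle in the dyadic decomposition of $\omega$ is therefore a submatrix of
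\[
Y^\top\dot P_mY=X_0^\top\dot P_mX_0+O(dv)
\]
for some $m$, and both of its seminorms are at most $a+Cdb$. The same bound holds for a whole layer $G$, since $GG^\top$ and $G^\top G$ are block diagonal. As $\omega$ is skew-symmetric, $[\omega]_c\le2\ell(a+Cdb)$. Now~\eqref{eq:rules} and~\eqref{eq:P} give $\|\int\ddot P_m\|\le C\ell(a^2+dab)$ for every $m$, which proves (ii). \qed

\section{Proof of Lemma~\ref{lem:two}}\label{app:two}

Let $\beta\ne0$ be a small number with the sign of $\gamma$, to be fixed in terms of $\psi$, and put $c_0=\beta^2$. The constants in $O(\cdot)$ below are independent of $\beta,\theta,\eta$.

\paragraph{The anchor.} Let $u=(\sin\beta,\cos\beta)^\top$ and
\[
W_\beta=uu^\top-(1-\beta)e_2e_2^\top=\beta M+O(\beta^2),\qquad M=\begin{pmatrix}0&1\\1&1\end{pmatrix}.
\]
Since $0.6\,\theta\le\arctan\theta$ on $[0,\pi/2]$, the intermediate value theorem gives, for small $|\beta|$, a number $\kappa\in[\theta/4,\theta]$ with
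\[
\arctan\kappa-\tr\arctan(\kappa W_\beta)=\theta/2.
\]
Set $K=\kappa uu^\top$ and $X=e^{i\theta}\cay(K)^{-1}$. The angles of $X$ are $\theta$ and $-2\tr\arctan(\kappa W_\beta)=O(\beta\theta)$, which proves (i).

For $0\le t\le1/4$, let $K_t=\tan(\arctan K+tI)$. Then $\cay(K_t)=e^{2it}\cay(K)$. As $\kappa\le\pi/2$, we also have
\begin{equation}\label{eq:Kt}
K+tI\preceq K_t\preceq K+11tI.
\end{equation}
For Hermitian $G$, the identity $\cay(G)-\cay(K_t)=2i(I-iG)^{-1}(G-K_t)(I-iK_t)^{-1}$ shows that
\begin{equation}\label{eq:eig}
e^{i(\theta+2t)}\text{ is an eigenvalue of }X\cay(G)\quad\Longleftrightarrow\quad\det(G-K_t)=0.
\end{equation}

\paragraph{The endpoints.} Put $r=|\beta|\kappa$, $\mu=(1-\beta)\kappa$ and $\zeta=\eta/8$, so that $\zeta\le|\beta|r$. Let
\[
\lambda=\begin{cases}\gamma\beta\kappa^2,&p=3,\\0,&p\ge5,\end{cases}
\qquad\xi=\frac{\lambda\zeta}{\mu},\qquad
G^\pm=K-(\mu\pm\zeta)\begin{pmatrix}\xi^2&\pm\xi\\\pm\xi&1\end{pmatrix},
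\]
and $Y^\pm=X\cay(G^\pm)$. Note that $\lambda=O(r)$ and $\xi=O(\beta^2\lambda)$. For small $|\beta|$ we have $\|G^\pm-\kappa W_\beta\|\le2\zeta$. In particular $G^\pm=O(r)$, so the segment is defined.

Since $G^\pm-K$ is singular, $Y^\pm$ has the angle $\theta$ by~\eqref{eq:eig}. Computing $\det Y^\pm$ shows that its other angle is $2\tr(\arctan G^\pm-\arctan(\kappa W_\beta))$. By Weyl's inequality, this is at most $8\zeta=\eta$ in absolute value. This proves (ii).

\paragraph{The midpoint.} Write $G^\pm=W\mp H$. Then
\[
H=\zeta\begin{pmatrix}\xi^2&\lambda\\\lambda&1\end{pmatrix},\qquad W=\beta\kappa\,(M+O(\beta)),\qquad W_{11}=K_{11}-\frac{\lambda^2\zeta^2}{\mu}.
\]
The midpoint is $X\cay(G)$, where $h(G)=\frac12h(W+H)+\frac12h(W-H)$. Let
\[
D=\tfrac12(W+H)^p+\tfrac12(W-H)^p-W^p=O(r^{p-2}\zeta^2).
\]
The power series of $h$ gives $h(G)-h(W)=\gamma D+O(r^p\zeta^2)$. On matrices of norm $O(r)$, the Fr\'echet derivative of $h^{-1}$ is $\mathrm{id}+O(r^2)$. Therefore
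\[
G=W+\gamma D+O(r^p\zeta^2).
\]

If $p=3$, then $D=WH^2+HWH+H^2W$ and $D_{11}=\zeta^2(2\lambda W_{12}+O(r\lambda^2))$. Hence
\[
(G-K)_{11}=\zeta^2\Big(2\gamma\lambda W_{12}-\frac{\lambda^2}\mu+O(r^3)\Big)=\gamma^2\beta^2\kappa^3\zeta^2\,(1+O(\beta)).
\]
If $p\ge5$, then $H=\zeta e_2e_2^\top$, and
\[
(G-K)_{11}=|\gamma|\,r^{p-2}\zeta^2\Big(\sum_{i+j+l=p-2}(M^i)_{12}(M^j)_{22}(M^l)_{21}+O(\beta)\Big).
\]
All terms of this sum are nonnegative, and the term with $i=l=1$ is at least $1$.

We now fix $|\beta|$ small enough. In both cases $g:=(G-K)_{11}\ge c\,\eta^2\theta^{q-1}$ and $\|G\|<1/4$. By~\eqref{eq:Kt}, the largest eigenvalue of $G-K_t$ is positive for $t<g/11$ and negative for $t=1/4$. It thus vanishes at some $t\in[g/11,1/4]$. By~\eqref{eq:eig}, the midpoint has the angle $\theta+2t<\pi$, which proves (iii). \qed

\end{document}
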